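# How many changes of measure does dynamic importance sampling need?

Claude

*Autonomous unpublished manuscript*

### Abstract

Dupuis and Wang estimate rare-event probabilities by drawing each step from a state-dependent mixture of $K$ fixed exponential tilts, and they bound the performance through a subsolution of an Isaacs equation. We determine how well such schemes can perform, and find that the subsolution bound can be far from the truth.

For finite-state Markov additive sums with all exponential moments, we identify the best decay rate of the second moment over all adaptive mixtures of $K$ given step laws. We then optimize the laws for the "general purpose" target $\{L\ge\gamma\}$, where $L$ is the rate function. In fixed dimension $d\ge2$, under nondegeneracy conditions, the least loss with $K$ tilts has exact order $K^{-4/(d-1)}$. The least loss that subsolutions certify has exact order $K^{-2/(d-1)}$.

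For standard normal steps with $d\to\infty$, $(\log d)^2/d\ll\gamma\ll d$ and $\log K/\sqrt{2\gamma d}\to\kappa$, the best rate is asymptotic to $\gamma[2-(\sqrt{1+\kappa^2}-\kappa)^2]$ for tilts, and to $\gamma[2-((1-\kappa)^+)^2]$ for arbitrary step laws. Subsolutions with $K$ constant controls certify only the naive Monte Carlo rate $(1+o(1))\gamma$ when $\log K=o(d)$.

# 1 Introduction

Dupuis and Wang [8] showed how to turn subsolutions of an Isaacs equation into efficient importance sampling schemes. In the form they recommend, one fixes exponential tilts $\alpha_1,\dots,\alpha_K$ in advance and draws each step from a mixture of them, with weights that depend on the current position and time. Their main theorem bounds the decay rate of the second moment from below by the value of the subsolution at the origin.

There is good reason to keep $K$ small, since for a Markov chain each tilt requires the solution of an eigenvalue problem [8, Remark 7.1]. The issue is sharpest for their general purpose scheme. It is designed for the set $\{L\ge\gamma\}$, and so serves every event with rate $\gamma$. This set has a continuum of most likely points, and [8, Remark 10.4] suggests replacing them by finitely many.

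The purpose of this paper is to find out exactly what can be done with $K$ changes of measure. We first obtain a formula for the best decay rate over all adaptive ways of mixing $K$ given step laws. We then optimize the laws for $\{L\ge\gamma\}$. The table gives the least possible loss, that is, the shortfall from the optimal decay rate $2\gamma$.

| | fixed $d\ge2$, $K\to\infty$ | normal steps, $d\to\infty$, $\log K/\sqrt{2\gamma d}\to\kappa<\infty$ |
|---|---|---|
| $K$ tilts, as certified by [8] | $\asymp K^{-2/(d-1)}$ | $\gamma\,[1+o(1)]$ |
| $K$ tilts, true optimum | $\asymp K^{-4/(d-1)}$ | $\gamma\,[(\sqrt{1+\kappa^2}-\kappa)^2+o(1)]$ |
| $K$ arbitrary laws, true optimum | not determined here | $\gamma\,[((1-\kappa)^+)^2+o(1)]$ |

The first column holds for finite-state Markov additive sums under Conditions 4.1 and 4.2. The second holds for $(\log d)^2/d\ll\gamma\ll d$. In both, the number of steps tends to infinity before $K$ or $d$ does.

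For instance, take normal steps, a fixed $\gamma$, and $K=\lfloor\exp(d^{2/3})\rfloor$. With suitable tilts and weights, the algorithm of [8] has decay rate $2\gamma-o(1)$. No subsolution with $K$ constant controls certifies more than $\gamma+o(1)$, which is the rate of naive Monte Carlo. On the other hand, no scheme of any kind that mixes at most $\exp\{(1-\varepsilon)\sqrt{2\gamma d}\}$ step laws has a loss tending to zero.

Earlier results on the number of tilts concern static mixtures, in which one tilt is chosen at time zero. For these, asymptotic optimality requires a tilt for every most likely point [12, 6], and Chan and Lai [4] accordingly mix over a continuum. Song and Fellouris [13] and Bai, Huang, Lam and Zhao [2] economize on the tilts for less likely regions. The first of these papers also proves, for exit problems, that a static mixture cannot omit any of the most likely regions, and it leaves open whether state-dependent schemes help when there are many. The analyses of dynamic mixtures in [8, 7, 3] go through subsolutions, and so give sufficient conditions. We will see that for a given set of tilts, the bound of [8] never exceeds the rate of the static mixture. He and Owen [9] optimize the weights of a fixed mixture for a single integral. To our knowledge, the last two rows of the table are new.

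Several tools are borrowed. The supermartingale in Appendix A.1 is the one used for log-optimal portfolios [1], and Appendix A.2 uses the exponential weighting of [8]. The high-dimensional construction adapts Wyner's soft covering argument [14], with the truncation used in [5], and adds a defensive component as in [10]. The matching bound uses Nelson's inequality [11]. The use of hypercontractivity for converse bounds is familiar in information theory; see [16].

Section 2 describes the model and the schemes. Section 3 gives the best rate for given step laws and compares it with the subsolution bound. Section 4 states the main results and Section 5 summarizes. The proofs are in three appendices.

**Notation.** We write $\nu[\varphi]$ for $\int\varphi\,d\nu$, $R(\cdot\|\cdot)$ for relative entropy, $D$ for the gradient, and $\Delta_K$ for the set of probability vectors in $\mathbb R^K$. We use the entropy inequality
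$$\nu[\varphi]\le R(\nu\|\lambda)+\log\lambda[e^\varphi].\tag{1.1}$$

# 2 The general setup

## 2.1 The model

Let $p$ be an irreducible aperiodic transition matrix on a finite set $S$. For $y\in S$ let $m(\cdot|y)$ be a probability measure on $\mathbb R^d$ with all exponential moments. Fix $Y_0$. Given the past and $Y_j=y$, the pair $(Y_{j+1},b_{j+1})$ has distribution
$$P_y(y',dz)\doteq p(y,y')\,m(dz|y').$$
Put $\omega_j\doteq(Y_{j-1},Y_j,b_j)$ and $X_j\doteq(b_1+\dots+b_j)/n$. We wish to estimate $\mathbb P\{X_n\in A\}$. When $S$ is a single point the steps are iid, and we drop $y$ from the notation.

The following consequences of the Perron–Frobenius theorem are standard.

**Lemma 2.1** *Let $g(y,y',z)>0$ satisfy $P_y[e^{\langle s,z\rangle}g]<\infty$ for all $y$ and $s$. Let $e^{\Lambda(s)}$ and $h=h(\cdot;s)$ be the Perron root and normalized right eigenvector of the matrix*
$$M(y,y')=p(y,y')\int e^{\langle s,z\rangle}g(y,y',z)\,m(dz|y').$$

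1. *$\Lambda$ and $h$ are smooth in $s$.*
2. *The "twisted" kernel, whose density with respect to $P_y$ is $e^{\langle s,z\rangle-\Lambda(s)}g\,h(y')/h(y)$, is a probability kernel. Under it the stationary mean of $z$ is $D\Lambda(s)$, and $X_n\to D\Lambda(s)$ in probability.*
3. *If $M\tilde h\le\lambda\tilde h$ for a positive vector $\tilde h$, then $e^{\Lambda(s)}\le\lambda$. The conclusion is strict if the hypothesis is strict in some coordinate.*

For $g\equiv1$ we write $H(\alpha)$ and $r(\cdot;\alpha)$ in place of $\Lambda(\alpha)$ and $h(\cdot;\alpha)$. The *tilt* $P^\alpha$ is the kernel with density
$$f_\alpha(y,y',z)\doteq e^{\langle\alpha,z\rangle-H(\alpha)}\,\frac{r(y';\alpha)}{r(y;\alpha)}.$$
The function $H$ is convex, and its Legendre transform $L$ is the large deviation rate function of $X_n$.

## 2.2 Dictionaries and schemes

**Definition 2.1** *A* dictionary *is a collection $\mathcal D=\{f_1,\dots,f_K\}$ of positive measurable functions of $(y,y',z)$ with $P_y[f_k]=1$ and $P_y[e^{\langle s,z\rangle}/f_k]<\infty$ for all $k,y,s$. It is a* dictionary of tilts *if $f_k=f_{\alpha_k}$ for each $k$.*

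For $w\in\Delta_K$ put $q_w\doteq\sum_kw_kf_k$. A *scheme* based on $\mathcal D$ specifies weights $w^n_j\in\Delta_K$, which may be any measurable functions of $\omega_1,\dots,\omega_j$. It draws step $j+1$ with density $q_{w_j^n}$ with respect to $P_{Y_j}$. The estimator is $1_A(X_n)$ times the likelihood ratio. In terms of the original process, its second moment is
$$V^n=E\left[1_A(X_n)\prod_{j=0}^{n-1}\frac1{q_{w^n_j}(\omega_{j+1})}\right].$$

A scheme is a *Lipschitz feedback* if $w_j^n=w(X_j,j/n,Y_j)$, where $w(x,t,y)$ is Lipschitz in $(x,t)$ and does not depend on $n$. For a dictionary of tilts, a Lipschitz feedback that does not depend on $y$ is exactly the algorithm in [8, (7.1)–(7.2)].

**Remark 2.1** The class of schemes is wide. Suppose a sampler selects an index $k$ at each step by any randomized mechanism, and then draws from $f_k$. The law of its path is that of a scheme, whose weights are the conditional probabilities of the index given the path so far. Static mixtures are thus included.

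The regularity in Definition 2.1 costs nothing when one optimizes over dictionaries. Given $K$ arbitrary kernels with absolutely continuous parts $g_k$, the functions $f_k=(1-\varepsilon)g_k+1-(1-\varepsilon)P_y[g_k]$ are at least $\varepsilon$ and form a dictionary. Passing to it multiplies the second moment by at most $(1-\varepsilon)^{-n}$.

# 3 The best decay rate for a given dictionary

A *rule* is a map $\rho:S\to\Delta_K$, and we write $q_\rho\doteq\sum_k\rho_k(y)f_k$. Let $G(s,\rho)$ be the function $\Lambda(s)$ of Lemma 2.1 for $g=1/q_\rho$. It is jointly continuous, by dominated convergence and the bound $1/q_\rho\le\sum_k1/f_k$. For iid steps,
$$G(s,\rho)=\log P\big[e^{\langle s,z\rangle}/q_\rho\big].$$
Define the convex function
$$J(\beta)\doteq\sup_{s,\rho}\,[\langle s,\beta\rangle-G(s,\rho)].\tag{3.1}$$

**Theorem 3.1** *Let $\mathcal D$ be a dictionary and $A$ a Borel set.*

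1. *Every scheme based on $\mathcal D$ satisfies $\limsup_n-\frac1n\log V^n\le\inf_{A^\circ}J$.*
2. *If $c<\inf_{\bar A}J$, then some Lipschitz feedback satisfies $\liminf_n-\frac1n\log V^n\ge c$. If the hypothesis still holds when (3.1) is restricted to constant rules, the feedback can be chosen not to depend on $y$.*

We compare this with [8]. A *generalized subsolution/control* with constant controls $\bar\alpha_i$ consists of a $C^1$ function $\bar W(x,t)$, a finite partition of unity $\bar\rho_i$, and representations $\bar W_t=\sum_i\bar\rho_i\bar r_i$ and $D\bar W=\sum_i\bar\rho_i\bar s_i$. The functions $\bar\rho_i,\bar r_i,\bar s_i$ are bounded and Lipschitz, and
$$\bar r_i+\langle\bar s_i,\beta\rangle+L(\beta)+\langle\bar\alpha_i,\beta\rangle-H(\bar\alpha_i)\ge0\quad\text{for all }i\text{ and }\beta.\tag{3.2}$$
If $\bar W(\cdot,1)\le0$ on $A$, then [8, Theorem 8.1] gives a decay rate of at least $\bar W(0,0)$.

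**Proposition 3.2** *Given tilts $\alpha_1,\dots,\alpha_K$, let*
$$J_0(\beta)\doteq L(\beta)+\max_k\,[\langle\alpha_k,\beta\rangle-H(\alpha_k)].$$
*Consider all generalized subsolution/controls with $\bar W(\cdot,1)\le0$ on $A$ whose controls are constants taken from $\{\alpha_k\}$, with repetitions allowed. The supremum of $\bar W(0,0)$ over this class is $\inf_{\bar A}J_0$.*

**Remark 3.1** The rule that always selects $\alpha_k$ has $G(s,\rho)=H(s-\alpha_k)+H(\alpha_k)$. Thus $J_0$ is what $J$ becomes when mixing within a step is forbidden. The benefit of such mixing is discarded in the first step of the proof in [8], where the arithmetic mean $q_w$ is replaced by a geometric mean.

The function $J_0$ also governs static mixtures. Their likelihood ratio is within constant factors of $\exp\{-n\max_k[\langle\alpha_k,X_n\rangle-H(\alpha_k)]\}$, so by Varadhan's lemma their decay rate lies between $\inf_{\bar A}J_0$ and $\inf_{A^\circ}J_0$; compare [12].

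# 4 Statement of the main results

## 4.1 The general purpose target

From now on the target is $A_\gamma\doteq\{L\ge\gamma\}$, where $\gamma>0$. Every set on which $L$ has infimum $\gamma$ is contained in $A_\gamma$, so a scheme for $A_\gamma$ serves all of them.

**Condition 4.1** *$D^2H(\alpha)$ is positive definite for every $\alpha$, and $\{L\le\gamma\}\subset DH(\mathbb R^d)$.*

Given the first part, the second holds for all small $\gamma$, and for all $\gamma$ if $L$ is finite everywhere.

**Lemma 4.1** *Under Condition 4.1 the set $A_\gamma$ is closed, and $\inf_{A_\gamma^\circ}J=\inf_{A_\gamma}J\le2\gamma$ for every dictionary.*

By Theorem 3.1, the number $\inf_{A_\gamma}J$ is therefore the supremum of the decay rates available with the dictionary. We consider three optimal values:

- $\Gamma^{\rm all}_K$ is the supremum of $\inf_{A_\gamma}J$ over all dictionaries with at most $K$ elements.
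- $\Gamma^{\rm tilt}_K$ is the same supremum over dictionaries of tilts.
- $\Gamma^{\rm sub}_K$ is the supremum of $\inf_{A_\gamma}J_0$ over at most $K$ tilts. It is the best rate that [8, Theorem 8.1] can certify with $K$ constant controls.

They satisfy $\gamma\le\Gamma_K^{\rm sub}\le\Gamma_K^{\rm tilt}\le\Gamma_K^{\rm all}\le2\gamma$. The first inequality comes from the single tilt $\alpha=0$, which is naive Monte Carlo.

## 4.2 Fixed dimension

**Condition 4.2** *For some $y^*\in S$, the support of $m(\cdot|y^*)$ meets the interior of its own convex hull.*

This holds, for example, if some $m(\cdot|y)$ has a nonzero absolutely continuous part.

**Theorem 4.2** *Let $d\ge2$ and assume Condition 4.1. There are constants $c,C>0$, depending on the model and on $\gamma$, such that the following hold for all large $K$.*

1. *$cK^{-2/(d-1)}\le2\gamma-\Gamma^{\rm sub}_K\le CK^{-2/(d-1)}$.*
2. *Some Lipschitz feedback that uses at most $K$ tilts and does not depend on $y$ has decay rate at least $2\gamma-CK^{-4/(d-1)}$. In particular, $2\gamma-\Gamma_K^{\rm tilt}\le CK^{-4/(d-1)}$.*
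3. *If Condition 4.2 also holds, then $2\gamma-\Gamma_K^{\rm tilt}\ge cK^{-4/(d-1)}$.*

Informally, replacing the ideal tilt by one at distance $h$ changes the step density by order $h$ and costs $h^2$. Mixing the surrounding tilts cancels the first order error and costs $h^4$. The second order error cannot be cancelled, because the ratio of the mixture to the ideal density is a convex function of the step.

**Remark 4.1** Part 3 can fail without Condition 4.2. Let the steps be iid on the $d+1$ vertices of a simplex, and let $\gamma$ be small. Every positive probability vector on the vertices is a tilt. The tilts conjugate to $\{L=\gamma\}$ form a compact set of such vectors, so they are exact mixtures of $d+1$ tilts close to the point masses. Inequality (B.4) below then gives $\Gamma^{\rm tilt}_{d+1}=2\gamma$, although $\Gamma_K^{\rm sub}<2\gamma$ for every $K$.

## 4.3 High dimension

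**Theorem 4.3** *Let the steps be iid $N(0,I_d)$, with $d\ge2$.*

1. *For every $\gamma$ and $K$, we have $\Gamma^{\rm sub}_K\le\gamma\,(2-K^{-2/(d-1)})$.*
2. *Let $d\to\infty$, and let $\gamma$ and $K$ depend on $d$ in such a way that*
$$\frac\gamma d\to0,\qquad\frac{\gamma d}{(\log d)^2}\to\infty,\qquad\frac{\log K}{\sqrt{2\gamma d}}\to\kappa\in[0,\infty].$$
*Then*
$$\frac{\Gamma_K^{\rm tilt}}\gamma\to2-\left(\sqrt{1+\kappa^2}-\kappa\right)^2,\qquad\frac{\Gamma_K^{\rm all}}\gamma\to2-\left((1-\kappa)^+\right)^2,$$
*where both limits are read as $2$ when $\kappa=\infty$.*

Thus a fixed relative improvement on naive Monte Carlo can be certified only when $\log K$ is at least of order $d$. In the range of part 2, it is actually available when $\log K$ is of order $\sqrt{\gamma d}$. The relative loss with tilts vanishes if and only if $\kappa=\infty$. With arbitrary laws it vanishes if and only if $\kappa\ge1$.

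We describe the construction informally. Put
$$a\doteq\sqrt{2\gamma},\qquad\tau\doteq a/\sqrt d,\qquad\ell\doteq a\sqrt d,\tag{4.1}$$
so that $A_\gamma=\{|x|\ge a\}$. The ideal tilts are $au$ with $|u|=1$. Instead of placing the dictionary near them, we draw it at random from $N(0,\sigma\tau I)$. Its elements have length about $\sqrt{\sigma\ell}\gg a$, and are useless individually.

Reweighting this cloud to have mean $\mu au$ uses up a factor $e^{\mu^2\ell/2\sigma}$ of its size. Hiding its discreteness in the noise of one step uses up a further factor $e^{\sigma\ell/2}$. So we need $\mu^2+\sigma^2<2\kappa\sigma$. The missing drift costs $\gamma(1-\mu)^2$, and the excess variance costs $\gamma\sigma^2$. The relative loss is then the squared distance from $(1,0)$ to the disc with centre $(0,\kappa)$ and radius $\kappa$. With arbitrary laws, the excess variance can be removed.

**Remark 4.2** The threshold $\ell$ has an information-theoretic meaning. If $\alpha\sim N(0,\tau^2I)$ and $Z\sim N(\alpha,I)$, the formula in [15] shows that Wyner's common information of $\alpha$ and $Z$ is $d\operatorname{arcsinh}\tau\sim\ell$. The coding theorem of [14] does not yield Theorem 4.3. It treats a fixed correlation and permits errors of $o(d)$ in relative entropy, whereas the whole effect here has size $\gamma=o(d)$.

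# 5 Summary

Mixing fixed changes of measure within each step is more powerful than the subsolution bound indicates. For the general purpose target it squares the loss in fixed dimension. For normal steps in high dimension it reduces the necessary value of $\log K$ from order $d$ to order $\sqrt{\gamma d}$. Under the stated conditions neither gain can be improved, even by weights that depend on the whole past.

These results concern exponential rates in $n$ and the number of step laws. They do not address prefactors, or the cost of evaluating the weights, which in our construction may involve many more than $K$ affine functions.

# A Appendix. Proofs for Section 3

## A.1 Proof of Theorem 3.1, part 1

Fix $\beta\in A^\circ$ with $J(\beta)<\infty$, and let $\varepsilon>0$. The continuous function
$$(s,\rho)\mapsto\langle s,\beta\rangle-G(s,\rho)-\varepsilon|s|^2/2$$
is at most $J(\beta)-\varepsilon|s|^2/2$, and so has a maximizer $(s,\rho)$. Comparison with $s=0$ shows that $\varepsilon|s|^2$ is bounded uniformly in $\varepsilon$. Hence $\varepsilon s\to0$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that
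$$\beta'\doteq D_sG(s,\rho)=\beta-\varepsilon s\in A^\circ.$$
Write $G=G(s,\rho)$. Let $h$ and $\nu$ be the eigenvector and twisted kernel of Lemma 2.1 for $g=1/q_\rho$.

We claim that
$$\nu_y[f_k/q_\rho]\le1\quad\text{for all }y\text{ and }k.\tag{A.1}$$
Suppose this fails for some $y$ and $k$, and put $\varphi=f_k/q_\rho$. Replace $\rho(y)$ by $(1-t)\rho(y)+te_k$, leaving $\rho$ unchanged at other states. This multiplies coordinate $y$ of $Mh=e^Gh$ by $\nu_y[(1+t(\varphi-1))^{-1}]$, and does not affect the other coordinates. Now
$$\frac1t\left(1-\nu_y\left[\frac1{1+t(\varphi-1)}\right]\right)=\nu_y\left[\frac{\varphi-1}{1+t(\varphi-1)}\right].$$
For $t\le1/2$ the last integrand is at least $-2$. By Fatou's lemma the expression is positive for small $t$. Part 3 of Lemma 2.1 shows that the new rule has a strictly smaller value of $G$. This contradicts maximality and proves (A.1).

Consider any scheme. By (A.1), the process
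$$N_j\doteq\prod_{i<j}\frac{q_{w_i^n}(\omega_{i+1})}{q_\rho(\omega_{i+1})}$$
is a positive supermartingale under $\nu$. Thus $N_n\le2$ with $\nu$-probability at least $1/2$. Changing measure to $\nu$ gives
$$V^n=E^\nu\left[1_A(X_n)\,e^{-n(\langle s,X_n\rangle-G)}\,\frac{h(Y_0)}{h(Y_n)}\,\frac1{N_n}\right].$$
Under $\nu$, $X_n\to\beta'$ in probability. Restrict the expectation to $\{N_n\le2,\ |X_n-\beta'|<\eta\}$, let $n\to\infty$, and then let $\eta\to0$. We obtain
$$\limsup_n-\frac1n\log V^n\le\langle s,\beta'\rangle-G\le\langle s,\beta\rangle-G\le J(\beta).\qquad\blacksquare$$

## A.2 Proof of Theorem 3.1, part 2

Choose $c<c'<\inf_{\bar A}J$. The open sets $\{x:\langle s,x\rangle-G(s,\rho)>c'\}$ cover $\bar A$. Those with $s=\pm e_1,\dots,\pm e_d$ and one fixed constant rule cover the complement of a bounded set. By compactness, finitely many pairs $(s_i,\rho^i)$, $1\le i\le N$, suffice to cover $\bar A$.

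Let $G_i=G(s_i,\rho^i)$, and let $h_i$ and $g_i$ be the corresponding eigenvector and twisted density. For $\delta>0$ define
$$U_i(x,t)\doteq\langle s_i,x\rangle-tG_i-c',\qquad U\doteq\delta\log\sum_ie^{U_i/\delta},\qquad\lambda_i\doteq e^{(U_i-U)/\delta}.$$
Then $U(\cdot,1)\ge0$ on $A$, and $U(0,0)=\delta\log N-c'$. We use the Lipschitz feedback
$$w(x,t,y)\doteq\sum_i\lambda_i(x,t)\rho^i(y).$$
It does not depend on $y$ if the rules $\rho^i$ are constant.

Let $\Psi(x,t,y)\doteq e^{nU(x,t)}\prod_ih_i(y)^{\lambda_i(x,t)}$. The gradient of $U$ in $(x,t)$ is $\sum_i\lambda_i(s_i,-G_i)$, and the $\lambda_i$ are bounded and Lipschitz. Hence, with $\lambda_i=\lambda_i(x,t)$,
$$\log\frac{\Psi(x+z/n,t+1/n,y')}{\Psi(x,t,y)}\le\sum_i\lambda_i\left[\langle s_i,z\rangle-G_i+\log\frac{h_i(y')}{h_i(y)}\right]+\epsilon_n(z),$$
where $\epsilon_n(z)=C\min\{1+|z|,(1+|z|)^2/n\}$ and $C$ does not depend on $n,x,t$. Two applications of the inequality of arithmetic and geometric means, the first to $q_w=\sum_i\lambda_iq_{\rho^i}$, give
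$$\frac{\Psi(x+z/n,t+1/n,y')}{\Psi(x,t,y)\,q_w}\le e^{\epsilon_n}\prod_ig_i^{\lambda_i}\le e^{\epsilon_n}\sum_i\lambda_ig_i.$$
Each $g_iP_y$ is a probability measure with all exponential moments, and
$$e^{\epsilon_n}\le1+Cn^{-1}(1+|z|)^2e^{C(1+|z|)}.$$
So the $P_y$-integral of $e^{\epsilon_n}\sum_i\lambda_ig_i$ is at most $1+C'/n$. Iterating $n$ times, and using that $\Psi(\cdot,1,\cdot)$ is bounded below on $A$, we get
$$V^n\le C''e^{-n(c'-\delta\log N)}.$$
It remains to take $\delta$ small. ∎

## A.3 Proof of Proposition 3.2

Let $\bar W$ be as in the statement, and let $\beta\in\bar A$. By (3.2), $\frac d{dt}\bar W(t\beta,t)\ge-J_0(\beta)$. By continuity $\bar W(\beta,1)\le0$, and so $\bar W(0,0)\le J_0(\beta)$.

Conversely, let $c'<\inf_{\bar A}J_0$. We have
$$J_0(\beta)=\sup_{s,k}\,[\langle s,\beta\rangle-H(s-\alpha_k)-H(\alpha_k)].$$
We may therefore construct $U$ as in Section A.2 from finitely many pairs $(s_i,k_i)$, with $G_i=H(s_i-\alpha_{k_i})+H(\alpha_{k_i})$. Take $\bar W=-U$, $\bar\rho_i=\lambda_i$, $\bar r_i=G_i$, $\bar s_i=-s_i$ and $\bar\alpha_i=\alpha_{k_i}$. Then (3.2) is Young's inequality for $H$ and $L$. Moreover $\bar W(\cdot,1)\le0$ on $A$, and $\bar W(0,0)=c'-\delta\log N$. ∎

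# B Appendix. Fixed dimension

## B.1 Two bounds involving a single step

**Lemma B.1** *Let $\nu$ be a kernel with a positive density with respect to $P$, and with $R(\nu_y\|P_y)<\infty$ for all $y$. Let $\pi$ be its stationary distribution on $S$, and let $\beta=\sum_y\pi(y)\nu_y[z]$. Then*
$$J(\beta)\le\sup_\rho\sum_y\pi(y)\big\{R(\nu_y\|P_y)+\nu_y[\log q_\rho]\big\}.\tag{B.1}$$
*In particular, if $\beta=DH(\alpha)$ and $\pi_\alpha$ is the stationary distribution of $P^\alpha$, then*
$$J(\beta)\le2L(\beta)-\inf_\rho\sum_y\pi_\alpha(y)\,R(P^\alpha_y\|q_\rho P_y).\tag{B.2}$$
*Finally, for every $\alpha$ and $\rho$,*
$$G(2\alpha,\rho)\le2H(\alpha)+\log\max_yP_y[f_\alpha^2/q_\rho].\tag{B.3}$$

**Proof.** By (1.1), the functions $|z|$ and $|\log f_k|$ are $\nu_y$-integrable. If $g$ is the density of $\nu$, the eigenvector equation for $G=G(s,\rho)$ reads
$$e^Gh(y)=\nu_y\big[e^{\langle s,z\rangle}h(y')/(gq_\rho)\big].$$
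Take logarithms, apply Jensen's inequality and average over $\pi$. The terms in $\log h$ cancel, and (B.1) follows.

For (B.2), note that $\nu_y[\log q_\rho]=R(\nu_y\|P_y)-R(\nu_y\|q_\rho P_y)$ and that
$$\sum_y\pi_\alpha(y)R(P_y^\alpha\|P_y)=\langle\alpha,\beta\rangle-H(\alpha)=L(\beta).$$
For (B.3), apply part 3 of Lemma 2.1 with $\tilde h=r(\cdot;\alpha)^2$. ∎

## B.2 Proof of Lemma 4.1

By Condition 4.1, $DH$ is a diffeomorphism onto an open set $O$ that contains the compact set $\{L\le\gamma\}$. On $O$ the function $L$ is smooth and $DL=(DH)^{-1}$. It follows that $\{L<\gamma\}$ is open, and so $A_\gamma$ is closed.

The gradient $DL$ vanishes only at $\beta_0\doteq DH(0)$, where $L=0$. Hence $\{L=\gamma\}$ is a nonempty compact smooth hypersurface, and each of its points is a limit of points of the open set $\{L>\gamma\}$. By (B.2), the convex function $J$ is at most $2L$ on $O$, and is therefore continuous there. The remaining assertions follow. ∎

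## B.3 Proof of Theorem 4.2

Let $\Sigma\doteq DL(\{L=\gamma\})$, which is a compact smooth hypersurface. Constants $c$ and $C$ depend only on the model and $\gamma$, and may change from line to line. Put
$$B(\alpha',\alpha)\doteq H(\alpha')-H(\alpha)-\langle DH(\alpha),\alpha'-\alpha\rangle.$$

**The construction.** For small $h>0$, let the $\alpha_k$ be the vertices of those cubes of the grid $h\mathbb Z^d$ that meet $\Sigma$. There are at most $Ch^{1-d}$ of them, so we can take $h=CK^{-1/(d-1)}$.

Let $\beta\in A_\gamma$. The segment from $\beta_0$ to $\beta$ meets $\{L=\gamma\}$ at a point $\beta'$. Put $\alpha=DL(\beta')\in\Sigma$. Convexity gives $\langle\alpha,\beta'-\beta_0\rangle\ge\gamma$. Since $\beta-\beta'$ is a nonnegative multiple of $\beta'-\beta_0$,
$$\langle\alpha,\beta\rangle-H(\alpha)\ge\langle\alpha,\beta'\rangle-H(\alpha)=\gamma.$$
Taking $s=2\alpha$ in (3.1) and using (B.3), we find that for every rule $\rho$,
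$$J(\beta)\ge2\langle\alpha,\beta\rangle-G(2\alpha,\rho)\ge2\gamma-\max_yP_y\left[\frac{(f_\alpha-q_\rho)^2}{q_\rho}\right].\tag{B.4}$$

Write $\alpha=\sum_k\rho_k\alpha_k$ as a convex combination of the vertices of its cube, and regard $\rho$ as a constant rule. For $\alpha'$ in a bounded set, the second derivatives of $f_{\alpha'}$ in $\alpha'$ and the function $1/f_{\alpha'}$ are bounded by $Ce^{C|z|}$. The first order terms in Taylor's formula cancel, and so
$$|q_\rho-f_\alpha|\le Ch^2e^{C|z|}.$$
The right side of (B.4) is thus at least $2\gamma-Ch^4$. Only constant rules were used, so Theorem 3.1 gives part 2.

Now let $\alpha_k$ be any vertex of the same cube. For small $h$ we have $\langle\alpha_k,\beta'-\beta_0\rangle>0$. Therefore
$$J_0(\beta)\ge\gamma+\langle\alpha_k,\beta'\rangle-H(\alpha_k)=2\gamma-B(\alpha_k,\alpha)\ge2\gamma-Ch^2.$$
This is the upper bound in part 1.

**The lower bounds.** Let $\alpha_1,\dots,\alpha_K$ be arbitrary. A ball of radius $h\le1$ covers area at most $Ch^{d-1}$ of $\Sigma$. So with $h=cK^{-1/(d-1)}$ there is $\alpha\in\Sigma$ such that $|\alpha_k-\alpha|\ge h$ for all $k$. Let $\beta=DH(\alpha)\in A_\gamma$.

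The Hessian of $H$ is uniformly positive definite within distance $1$ of $\Sigma$, and $B(\cdot,\alpha)$ increases along rays from $\alpha$. Hence
$$J_0(\beta)=2\gamma-\min_kB(\alpha_k,\alpha)\le2\gamma-ch^2,$$
which completes part 1.

Assume Condition 4.2. A point interior to a convex hull is interior to the hull of finitely many of the generating points. So there are $z_0,\dots,z_N$ in the support of $m(\cdot|y^*)$ and $\varepsilon>0$ such that the hull of $z_1,\dots,z_N$ contains the ball of radius $3\varepsilon$ about $z_0$. Comparing support functions shows the following: whenever $|z_i'-z_i|\le\varepsilon$ for $0\le i\le N$, the hull of $z_1',\dots,z_N'$ contains the ball of radius $\varepsilon$ about $z_0'$.

Fix $y$ with $p(y,y^*)>0$. Uniformly in $\alpha\in\Sigma$, both $\pi_\alpha(y)$ and the probabilities $P_y^\alpha\{y'=y^*,\,|z-z_i|\le\varepsilon\}$ are bounded away from zero. Given a rule $\rho$, let $\eta\doteq R(P_y^\alpha\|q_\rho P_y)^{1/2}$. By (B.2) it suffices to prove $\eta\ge ch^2$, and we may assume $\eta\le1$.

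Consider
$$\varphi(z)\doteq\frac{q_\rho(y,y^*,z)}{f_\alpha(y,y^*,z)}=\sum_kc_ke^{\langle\alpha_k-\alpha,z\rangle},\qquad c_k\ge0.$$
Relative entropy dominates squared Hellinger distance, that is,
$$P^\alpha_y\left[\left(1-\sqrt{q_\rho/f_\alpha}\right)^2\right]\le\eta^2.$$
So for each $i$ there is $z_i'$ within $\varepsilon$ of $z_i$ with $|\varphi(z_i')-1|\le C\eta$. Since $\varphi$ is convex, it is at most $1+C\eta$ on the ball of radius $\varepsilon$ about $z_0'$.

By symmetry and $\cosh x\ge1+x^2/2$, the average of $e^{\langle v,z-z_0'\rangle}$ over this ball is at least $1+c|v|^2$. Applying this with $v=\alpha_k-\alpha$ for each $k$, we get
$$1+C\eta\ge(1+ch^2)\,\varphi(z_0')\ge(1+ch^2)(1-C\eta).$$
Hence $\eta\ge ch^2$, which proves part 3. ∎

# C Appendix. High dimension

Here $P=N(0,I)$, $H(\alpha)=|\alpha|^2/2$, and $f_\alpha P=N(\alpha,I)$. We use the notation (4.1), so that
$$2\gamma=a^2=\tau\ell=d\tau^2.$$
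The hypotheses on $\gamma$ in part 2 of Theorem 4.3 say that $\tau\to0$ and $\ell/\log d\to\infty$. Throughout, $\xi$ and $\xi'$ are independent standard normal vectors in $\mathbb R^d$.

## C.1 The bound for subsolutions

Let $\theta\in(0,\pi/2]$. The substitution $\sin\psi=\sin\theta\sin\phi$, for which $\cos\psi\ge\cos\phi$, gives
$$\int_0^\theta\sin^{d-2}\psi\,d\psi\le\sin^{d-1}\theta\int_0^{\pi/2}\sin^{d-2}\phi\,d\phi.$$
So a cap of angular radius $\theta$ covers at most a fraction $\frac12\sin^{d-1}\theta$ of the sphere. Take $\sin\theta=K^{-1/(d-1)}$. Then some unit vector $u$ makes an angle of at least $\theta$ with every nonzero $\alpha_k$, and
$$J_0(au)\le\gamma+\sup_{x\ge0}\,[ax\cos\theta-x^2/2]=\gamma(2-\sin^2\theta).$$
This proves part 1 of Theorem 4.3.

## C.2 The bound for all schemes

We prove the upper bounds on the limits in part 2. We may assume $\kappa<\infty$.

**Lemma C.1** *Let $\varepsilon>0$ and $\varrho\in(0,1)$ satisfy $\varrho^2<\varepsilon$. Put $v=(1+\varepsilon)(1-\varrho^2/\varepsilon)$ and $Z'=\varrho\xi+\sqrt v\,\xi'$. Let $f$ be a probability density with respect to $P$. If $f$ is a tilt, or if $\varepsilon=\varrho$, then for every measurable $g\ge0$,*
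$$E\big[(g(\xi)f(Z'))^{1/(1+\varepsilon)}\big]\le\big(Eg(\xi)\big)^{1/(1+\varepsilon)}.$$

**Proof.** If $\varepsilon=\varrho$, then $v=1-\varrho^2$, so $\xi$ and $Z'$ are standard normal vectors with correlation $\varrho$. The claim is then Nelson's inequality [11] in its two-function form,
$$E[\phi(\xi)\psi(Z')]\le\|\phi\|_{L^{1+\varrho}(P)}\,\|\psi\|_{L^{1+\varrho}(P)}.$$

If $f=f_\alpha$, put $t=1/(1+\varepsilon)$. Integrate out $\xi'$, and then apply Hölder's inequality with exponents $1/t$ and $1/(1-t)$. The left side equals
$$e^{(t^2v-t)|\alpha|^2/2}\,E\big[g(\xi)^te^{t\varrho\langle\alpha,\xi\rangle}\big]\le(Eg(\xi))^t\exp\left\{\frac{t|\alpha|^2}2\left(tv-1+\frac{t\varrho^2}{1-t}\right)\right\}.$$
The exponent vanishes, since $tv=1-\varrho^2/\varepsilon$ and $t/(1-t)=1/\varepsilon$. ∎

Fix $\theta,\eta>0$, and require $\theta=\eta$ unless the dictionary consists of tilts. Put $\zeta\doteq\theta^2/\eta-\eta$. For large $d$ the lemma applies with $\varrho=\theta\tau$ and $\varepsilon=\eta\tau$, and then
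$$v=1-\zeta\tau-\theta^2\tau^2.$$
For a unit vector $u$ let $\nu_u\doteq N(au,v_0I)$, where $v_0\doteq1-\zeta\tau/2$. By (B.1),
$$\inf_{A_\gamma}J\le R(\nu_u\|P)+\sup_\rho\nu_u[\log q_\rho]\quad\text{for every }u.\tag{C.1}$$
The first term on the right is
$$\gamma+\frac d2(v_0-1-\log v_0)=\gamma\,[1+\zeta^2/8+o(1)].$$

We average the second term over $u=\xi/|\xi|$. The quantity $\nu_u[\log q_\rho]$ is measurable in $u$ and continuous in $\rho$. A measurable choice $\rho(u)$ from a countable dense subset of $\Delta_K$ therefore comes within any given tolerance of the supremum.

For any measurable choice, the subadditivity of $x^{1/(1+\varepsilon)}$, Lemma C.1 and Hölder's inequality give
$$E\big[q_{\rho(u)}(Z')^{1/(1+\varepsilon)}\big]\le\sum_k\big(E\rho_k(u)\big)^{1/(1+\varepsilon)}\le K^{\varepsilon/(1+\varepsilon)}.$$
Let $Z$ have conditional law $\nu_u$ given $\xi$. Applying (1.1) to the laws of $(\xi,Z)$ and $(\xi,Z')$, we obtain
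$$E\log q_{\rho(u)}(Z)\le(1+\varepsilon)\,E\,R\big(\nu_u\,\|\,N(\varrho\xi,vI)\big)+\varepsilon\log K.$$
Since $|\xi|/\sqrt d\to1$ in $L^2$ and $v_0/v=1+\zeta\tau/2+O(\tau^2)$, the expected relative entropy is
$$\frac{E(a-\varrho|\xi|)^2}{2v}+\frac d2\left(\frac{v_0}v-1-\log\frac{v_0}v\right)=\gamma\,[(1-\theta)^2+\zeta^2/8+o(1)].$$
Also $\varepsilon\log K=\gamma[2\eta\kappa+o(1)]$. None of the error terms depends on the dictionary. Thus (C.1) yields, uniformly over the dictionaries under consideration,
$$\frac1\gamma\inf_{A_\gamma}J\le1+(1-\theta)^2+\frac{\zeta^2}4+2\eta\kappa+o(1).\tag{C.2}$$

For arbitrary dictionaries and $\kappa<1$, take $\theta=\eta=1-\kappa$. Then $\zeta=0$, and the right side of (C.2) tends to $2-(1-\kappa)^2$. For $\kappa\ge1$ we use $\Gamma_K^{\rm all}\le2\gamma$.

For tilts, put $T=\sqrt{1+\kappa^2}$ and $\lambda=T-\kappa$, so that $1-\lambda^2=2\kappa\lambda$ and $1+\lambda^2=2T\lambda$. Take $\theta=\lambda/T$ and $\eta=\lambda^2/T$. Then $1-\theta=\kappa/T$ and $\zeta=2\kappa\lambda/T$. The right side of (C.2) tends to
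$$1+\frac{\kappa^2(1+\lambda^2)}{T^2}+\frac{2\kappa\lambda^2}T=1+2\kappa\lambda=2-\lambda^2,$$
as required.

## C.3 Construction of the dictionary

It remains to prove the lower bounds on the limits. For $\kappa=0$, naive Monte Carlo suffices. Otherwise fix $\mu,\sigma>0$ and a finite $\kappa'$ with
$$\kappa_0\doteq\frac{\mu^2+\sigma^2}{2\sigma}<\kappa'<\kappa.\tag{C.3}$$
In this subsection $v=1$ for dictionaries of tilts, and $v=1-\sigma\tau$ for arbitrary dictionaries. Let $\varphi_w$ and $g_u$ be the densities, with respect to $P$, of $N(w,vI)$ and $N(\mu au,(v+\sigma\tau)I)$. For large $d$ we have $v>1/2$, so that $\varphi_w$ satisfies Definition 2.1. Below, $\|\cdot\|_1$ is the norm of $L^1(P)$.

**Lemma C.2** *There is $c>0$ such that, for all large $d$, one can find at most $e^{\kappa'\ell}$ points $w_k$ with the following property. For every unit vector $u$, some convex combination $q$ of the $\varphi_{w_k}$ satisfies $\|q-g_u\|_1\le e^{-c\ell}$.*

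**Proof.** Choose $\kappa_0<\kappa_1<\kappa_2<\kappa'$ and put $N=\lceil e^{\kappa_2\ell}\rceil$. Let $W_1,\dots,W_N$ be iid $N(0,\sigma\tau I)$. Fix $u$, and let $\psi$ be the density of $N(\mu au,\sigma\tau I)$ with respect to $N(0,\sigma\tau I)$. Define
$$\tilde q\doteq\frac1N\sum_i\psi(W_i)\varphi_{W_i},\qquad F(w,z)\doteq\frac{\psi(w)\varphi_w(z)}{g_u(z)}.$$

For each $z$, the ratio $\tilde q(z)/g_u(z)$ is the average of the iid variables $F(W_i,z)$, which have mean $1$. Split these variables at the level $e^{\kappa_1\ell}$. The lower part has variance at most $e^{\kappa_1\ell}$. The upper part has mean absolute deviation at most twice its mean. Integrating against $g_uP$ gives
$$E\|\tilde q-g_u\|_1\le\sqrt{e^{\kappa_1\ell}/N}+2\,\mathbb P\{\log F(W,Z)>\kappa_1\ell\},\tag{C.4}$$
where $W=\mu au+\sqrt{\sigma\tau}\,\xi$ and $Z=W+\sqrt v\,\xi'$.

Put $\xi''=(Z-\mu au)/\sqrt{v+\sigma\tau}$. Direct computation gives
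$$\log F(W,Z)=\left[\frac{\mu^2\ell}{2\sigma}+\frac d2\log\left(1+\frac{\sigma\tau}v\right)\right]+\mu\sqrt{\frac\ell\sigma}\,\langle u,\xi\rangle+\frac{|\xi''|^2-|\xi'|^2}2.$$
The bracket equals $(\kappa_0+o(1))\ell$. The second term is centered normal with variance $\mu^2\ell/\sigma$. The vectors $\xi''+\xi'$ and $\xi''-\xi'$ are independent, so the third term has the law of $\sqrt{\sigma\tau/(v+\sigma\tau)}\,\langle\xi,\xi'\rangle$. Its logarithmic moment generating function at any fixed $t$ is
$$-\frac d2\log\left(1-\frac{t^2\sigma\tau}{v+\sigma\tau}\right)=\left(\frac{\sigma t^2}2+o(1)\right)\ell.$$
By Chernoff's bound, each of the two random terms exceeds $(\kappa_1-\kappa_0)\ell/3$ with probability exponentially small in $\ell$. Hence (C.4) is at most $e^{-2c\ell}$ for some $c>0$ and all large $d$, uniformly in $u$.

Rescaling $\tilde q$ to have integral $1$ at most doubles its distance to $g_u$. So, with probability at least $1/2$, some convex combination of the $\varphi_{W_i}$ is within $4e^{-2c\ell}$ of $g_u$.

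Now take $d^3$ independent batches of $N$ points, and an $e^{-d}$-net of the unit sphere with at most $(3e^d)^d$ elements. For large $d$ we have $(3e^d)^d2^{-d^3}<1$. So there is a realization in which each point of the net is served by some batch. If $|u-u'|\le e^{-d}$, then Pinsker's inequality and $v+\sigma\tau\ge1$ give
$$\|g_u-g_{u'}\|_1\le\mu ae^{-d}=o(e^{-c\ell}),$$
because $\ell=o(d)$. Finally, $d^3N\le e^{\kappa'\ell}$ because $\log d=o(\ell)$. ∎

Let the dictionary consist of the $\varphi_{w_k}$ together with the constant $1=f_0$. For large $d$ it has at most $K$ elements, and it consists of tilts when $v=1$.

Given $\beta\in A_\gamma$, put $u=\beta/|\beta|$ and take $q$ from Lemma C.2. Set
$$\varepsilon=e^{-c\ell/5},\qquad q_\rho=(1-\varepsilon)q+\varepsilon,\qquad s=(1+\mu)au.$$
The difference between $1/q_\rho$ and $1/((1-\varepsilon)g_u+\varepsilon)$ is bounded in absolute value both by $1/\varepsilon$ and by $|q-g_u|/\varepsilon^2$. Its square therefore has $P$-integral at most $\varepsilon^{-3}\|q-g_u\|_1\le\varepsilon^2$. By the Cauchy–Schwarz inequality,
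$$e^{G(s,\rho)}\le\frac{Q}{1-\varepsilon}+\varepsilon e^{|s|^2},\qquad Q\doteq P\big[e^{\langle s,z\rangle}/g_u\big].\tag{C.5}$$

Let $\chi\doteq v+\sigma\tau-1$, which is $\sigma\tau$ for tilts and $0$ otherwise. Gaussian integration gives
$$\log Q=\frac d2\log\left(1+\frac{\chi^2}{1+2\chi}\right)+\frac{\gamma\mu^2}{1+\chi}+\frac{\gamma(1+\chi)}{1+2\chi}\left(1+\mu-\frac\mu{1+\chi}\right)^2.$$
Thus $Q\ge1$, and
$$\log Q=\gamma\,[(\chi/\tau)^2+\mu^2+1+o(1)].$$
Since $|s|^2=O(\tau\ell)=o(\ell)$ and $\log d=o(\ell)$, we have $\varepsilon e^{|s|^2}=o(1/d)$. Since $\gamma d\to\infty$, it follows from (C.5) that $G(s,\rho)\le\log Q+o(\gamma)$. Also $\langle s,\beta\rangle\ge2\gamma(1+\mu)$. Hence, uniformly in $\beta\in A_\gamma$,
$$J(\beta)\ge\gamma\,\big[2-(1-\mu)^2-(\chi/\tau)^2-o(1)\big].$$

For tilts, $\chi/\tau=\sigma$. Condition (C.3) allows any $(\mu,\sigma)$ with $\mu>0$ in the open disc with centre $(0,\kappa)$ and radius $\kappa$. The infimum of $(1-\mu)^2+\sigma^2$ over these points is $(\sqrt{1+\kappa^2}-\kappa)^2$. When $\kappa=\infty$, all positive pairs are allowed and the infimum is $0$.

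For arbitrary dictionaries, $\chi=0$. We take $\sigma=\mu$, so that $\kappa_0=\mu$, and let $\mu$ increase to $\min\{\kappa,1\}$. Together with Section C.2, this completes the proof of Theorem 4.3. ∎

# References

[1] P. H. Algoet and T. M. Cover. Asymptotic optimality and asymptotic equipartition properties of log-optimum investment. *Ann. Probab.*, 16:876–898, 1988.

[2] Y. Bai, Z. Huang, H. Lam, and D. Zhao. Over-conservativeness of variance-based efficiency criteria and probabilistic efficiency in rare-event simulation. arXiv:2110.12573.

[3] A. Budhiraja and P. Dupuis. *Analysis and Approximation of Rare Events*. Springer, New York, 2019.

[4] H. P. Chan and T. L. Lai. Efficient importance sampling for Monte Carlo evaluation of exceedance probabilities. *Ann. Appl. Probab.*, 17:440–473, 2007.

[5] P. Cuff. Distributed channel synthesis. *IEEE Trans. Inform. Theory*, 59:7071–7096, 2013.

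[6] A. B. Dieker and M. Mandjes. On asymptotically efficient simulation of large deviation probabilities. *Adv. Appl. Probab.*, 37:539–552, 2005.

[7] P. Dupuis, A. D. Sezer, and H. Wang. Dynamic importance sampling for queueing networks. *Ann. Appl. Probab.*, 17:1306–1346, 2007.

[8] P. Dupuis and H. Wang. Subsolutions of an Isaacs equation and efficient schemes for importance sampling. *Math. Oper. Res.*, 32:723–757, 2007. Numbering follows the preprint of May 2006.

[9] H. Y. He and A. B. Owen. Optimal mixture weights in multiple importance sampling. arXiv:1411.3954.

[10] T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 37:185–194, 1995.

[11] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12:211–227, 1973.

[12] J. S. Sadowsky and J. A. Bucklew. On large deviations theory and asymptotically efficient Monte Carlo estimation. *IEEE Trans. Inform. Theory*, 36:579–588, 1990.

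[13] Y. Song and G. Fellouris. Efficient importance sampling for wrong exit probabilities over combinatorially many rare regions. arXiv:2509.14596.

[14] A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 21:163–179, 1975.

[15] G. Xu, W. Liu, and B. Chen. Wyner's common information: generalizations and a new lossy source coding interpretation. arXiv:1301.2237.

[16] L. Yu and V. Y. F. Tan. Common information, noise stability, and their extensions. *Found. Trends Commun. Inf. Theory*, 19(2), 2022.
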